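# Breakdown, two-cycles and a polynomial schedule for a reflecting full-Newton step in the general Fisher market equilibrium problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** To first order, the full-Newton step generated by the kernel function $\frac12(t-1/t)^2$ reflects an iterate in its target. We study the resulting path-following method, in exact arithmetic, on the weighted complementarity model of the Fisher market. Let the update parameter $\theta$ be a small constant. On almost every linear market with at least two buyers and two goods, and from almost every starting point, the method loses positivity or its proximity measure exceeds $\exp(\theta^{-1/3})$ after $(K+o(1))\theta^{-3/2}$ iterations. We identify $K$. If instead all weights are positive, the method converges from almost every starting point to a two-cycle whose shape is a Goldman–Tucker partition. Nevertheless, with a suitable schedule fixed in advance, and without damping or centering, the same step solves every linear Fisher market with $n$ variables to accuracy $\varepsilon$ in $O(n\log^2(n\max w/\varepsilon))$ iterations.

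*2020 Mathematics Subject Classification.* 90C33, 90C51, 37N40.

*Key words and phrases.* Fisher market equilibrium, kernel function, full-Newton step, Goldman–Tucker partition, polynomial complexity.

## 1. Introduction

Ye [16] computed Fisher market equilibria by weighted path-following, with $O(\sqrt n)$ Newton steps per digit of accuracy. Potra [13] placed this model in the class of weighted linear complementarity problems (wLCPs). Fu, Chi, Guo and Wen [6] proposed solving it by full steps along the direction of the kernel function $\frac12(t-1/t)^2$.

This kernel is well understood when steps are damped [2, 12]. A self-regular direction has also been used for the feasibility step of an infeasible method [10]. The general theories of full steps [7, 8], however, rest on quadratic convergence to the target. To first order, the step of [6] is twice the Newton step, so it only reverses the sign of the error. The behaviour of the method is therefore decided by higher-order terms and by the motion of the target. We ask where the iterates go, and whether the motion of the target alone can make the method polynomial.

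Period-two behaviour has been studied for affine scaling, in a model that omits the product $\Delta x\Delta s$ [3], and for gradient descent near its critical step size [9]. Here that product drives the dynamics, and all $n$ multipliers equal $-1$ at once. Our complexity proof uses Neishtadt's idea of repeated averaging on shrinking complex domains [11]. For slowly varying maps near a multiplier $-1$, see also Baesens [1] and Fruchard [5].

Consider $n_c$ buyers with budgets $w_i>0$ and $n_p$ goods in unit supply. The utility matrix $(u_{ij})\ge0$ has no zero row or column. Equilibrium allocations solve the Eisenberg–Gale program [4]
$$
\max\Big\{\sum_i w_i\log U_i:\ \sum_i x_{ij}=1,\ \ U_i=\sum_j u_{ij}x_{ij},\ \ U_i,x_{ij}\ge0\Big\}, \tag{1.1}
$$
which has $n=n_c(n_p+1)$ variables. Its optimality conditions have the form
$$
Ax=b,\qquad A^Ty+s=c,\qquad xs=w,\qquad x,s\ge0, \tag{1.2}
$$
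with $c=0$. The variable $U_i$ has weight $w_i$ and a slack $\beta_i$. The variable $x_{ij}$ has weight zero and slack $\lambda_j-u_{ij}\beta_i$, where $\lambda_j$ is the price of good $j$. The general Fisher problem of [6] is (1.2) with $c=0$ and arbitrary $A$, $b$ and $w\ge0$. We also allow arbitrary $c$.

## 2. Preliminaries

We suppress $y$ and assume that
$$
\mathcal F^0=\{(x,s)>0:\ Ax=b,\ s-c\in\operatorname{range}A^T\}
$$
is nonempty. The map $(x,s)\mapsto xs$ is a bijection from $\mathcal F^0$ onto $\mathbb R^n_{++}$ [14, Part III]. Its derivative is invertible, so its inverse is real analytic. Given $(x^0,s^0)\in\mathcal F^0$, put
$$
\omega^0=x^0s^0,\qquad w(t)=t\omega^0+(1-t)w,\qquad g(t)=\frac{t(\omega^0-w)}{w(t)}. \tag{2.1}
$$

At the point with $xs=\omega$, each $h\in\mathbb R^n$ splits uniquely as $\Delta x/x+\Delta s/s$ with $\Delta x\in\ker A$ and $\Delta s\in\operatorname{range}A^T$. Denote the two terms by $P(\omega)h$ and $Q(\omega)h$. These complementary projections are orthogonal for the inner product $\sum_i\omega_ih_ih_i'$, and $P_{ij}=\partial\log x_i/\partial\log\omega_j$. Write $P_t=P(w(t))$ and $Q_t=Q(w(t))$.

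Let $z=\log(xs/w(t))$ and $v=e^{z/2}$. The direction analysed in [6, (2.6)] has scaled right-hand side $v^{-3}-v$, and its proximity measure is $\delta(v)=\|v^{-3}-v\|$. With $p=\Delta x/x$ and $q=\Delta s/s$, the direction is
$$
p=P(xs)(e^{-2z}-1),\qquad q=Q(xs)(e^{-2z}-1). \tag{2.2}
$$
Since $(1+p)(1+q)=e^{-2z}+pq$, positive iterates with targets $w(t_k)$ satisfy
$$
z_{k+1}=-z_k+\gamma_k+R_k,\qquad \gamma_k=\log\frac{w(t_k)}{w(t_{k+1})},\qquad R_k=\log(1+e^{2z_k}p_kq_k). \tag{2.3}
$$

Section 3 contains our three main results. Theorem 3.3 gives the breakdown time in the presence of zero weights, and Theorem 3.6 gives the limit cycle for positive weights. Both concern nondegenerate problems, generic starting points and small constant update parameters. Theorem 3.8 gives a polynomial schedule whenever $x^0s^0\ge w$. Section 4 works out two examples, and Section 5 concludes.

**Conventions.** Products, quotients and functions of vectors are componentwise. The symbol $1$ also denotes the all-ones vector, and $1_S$ is the indicator vector of $S$. Subvectors are extended by zero when needed. In Section 3.3 all constants are absolute. Elsewhere they may depend on the problem and the starting point, but not on $\theta$ or $k$, and $o(1)$ refers to $\theta\to0$.

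## 3. Analysis of algorithm

> **Algorithm 1.**
> **Input:** $(x^0,s^0)\in\mathcal F^0$ and a schedule $1=t_0>t_1>\cdots>0$.
> **For** $k=0,1,\dots$, while $(x^k,s^k)>0$:
> compute $p_k,q_k$ from (2.2) with $t=t_k$, and set $x^{k+1}=x^k(1+p_k)$, $s^{k+1}=s^k(1+q_k)$.

Until Section 3.3 we use the schedule $t_k=(1-\theta)^k$ of [6].

Call (1.2) *nondegenerate* if it has a solution $(x^*,s^*)$ at which $(\Delta x,\Delta s)\mapsto s^*\Delta x+x^*\Delta s$ is injective on $\ker A\times\operatorname{range}A^T$. This always holds if $w>0$. It forces $x^*+s^*>0$, so the indices split into
$$
I=\{i:w_i>0\},\qquad B=\{j:s_j^*=0\},\qquad N=\{j:x_j^*=0\}.
$$
Put $J=B\cup N$.

**Lemma 3.1.** (a) *If (1.2) is nondegenerate, then $P$ and $Q$ extend analytically to a ball around $w$. On this ball, for $j\in J$,*
$$
P(\omega)1_{\{j\}}=1_{\{j\}\cap N}+O(|\omega_j|),\qquad Q(\omega)1_{\{j\}}=1_{\{j\}\cap B}+O(|\omega_j|). \tag{3.1}
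$$
(b) *If $n_c,n_p\ge2$, then for almost all utilities and budgets the market (1.1) is nondegenerate and $N\ne\emptyset$.*

*Proof.* (a) The inverse function theorem gives an analytic solution $(x(\omega),s(\omega))$ near $w$. It is positive when $\omega>0$, because one factor of each product $x_is_i$ stays positive. For $i\notin N$ we have $P_{ij}=\omega_j\partial_jx_i/x_i$. For $i\in N$ we have $Q_{ij}=\omega_j\partial_js_i/s_i$. These denominators do not vanish at $w$, and $P+Q$ is the identity.

(b) Assume all $u_{ij}>0$, and call an edge $ij$ tight if $\lambda_j=u_{ij}\beta_i$. A tight cycle imposes a monomial identity on the utilities, so the tight edges almost always form a forest.

Suppose a tight edge has $x^*_{ij}=0$. Deleting it splits its tree into two parts, in each of which total budget equals total price. Price ratios within a tree are determined by the utilities. Hence so is the ratio of two disjoint, nonempty sums of budgets, which happens only on a null set. Thus almost always $x^*+s^*>0$.

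Now let $s^*\Delta x+x^*\Delta s=0$. Then $\Delta x_N=0$ and $\Delta s_B=0$, and $\Delta x^T\Delta s=0$ gives $\Delta x_I=\Delta s_I=0$. Every good has a tight edge, so prices do not change and $\Delta s=0$. The $\Delta x_{ij}$ are supported on a forest and satisfy $\sum_i\Delta x_{ij}=\sum_ju_{ij}\Delta x_{ij}=0$. Removing leaves shows that they vanish. Finally, a forest omits some edge of $K_{n_c,n_p}$, so $N\neq\emptyset$. $\square$

For a nondegenerate problem, $g_J\equiv1$ and $g_I(t)=O(t)$. Define
$$
\mathcal R_t(h,h')=2\big[(P_th)(Q_th')+(P_th')(Q_th)\big],\qquad G(t)h=\mathcal R_t(g(t),h),
$$
and let $Y$ solve the linear equation
$$
tY'(t)=G(t)Y(t),\qquad Y(1)=-g(1)/2. \tag{3.2}
$$
This equation carries the oscillation created by the first update to the end of the path.

**Lemma 3.2.** *Let (1.2) be nondegenerate.*

(a) *The limit $\eta=\lim_{t\to0}Y_I(t)$ exists and is analytic in $\omega^0$. Each nonzero linear functional of $\eta$ vanishes only on a null set of starting points.*

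(b) *Let $k_1$ be the first even index with $t_k\le\theta^{10}$. For small $\theta$ and $k\le k_1$, the iterates are positive and $z_k=O(\theta^{9/10})$. Uniformly over those $k\le k_1$ with $t_k\le\theta$,*
$$
z_{k,I}=(-1)^k\theta(\eta+o(1)). \tag{3.3}
$$

*Proof.* (a) By (3.1), $G(0)h=2(1_NQ_0h+1_BP_0h)$. This map takes values in $\mathbb R^J$ and annihilates $\mathbb R^J$. Its operator norm is therefore at most $1/200$ in a norm $|h|_*=\|h_I\|+\varepsilon_0\|h_J\|$ with $\varepsilon_0$ small. Since $G(t)=G(0)+O(t)$, Gronwall's inequality gives $Y(t)=O(t^{-1/200})$. The rows of $G(t)$ indexed by $I$ are $O(t)$. Hence $Y_I'=O(t^{-1/200})$, and $\eta$ exists.

Let $\mathcal U$ be the union of $\mathbb R^n_{++}$ and a small open ball around $w$. Keeping $g_J\equiv1$, equation (3.2) makes sense for $\omega^0\in\mathcal U$. The estimates above hold uniformly on a small complex neighbourhood of each such point. So $\eta$ is analytic on the connected set $\mathcal U$.

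If $\omega^0_J=0$, then by (3.1) the equation for $Y_I$ decouples, and $\|Y_I'\|\le C\|\omega^0-w\|\,\|Y_I\|$. Consequently
$$
\eta=-\frac{\omega_I^0-w_I}{2w_I}+O(\|\omega^0-w\|^2).
$$
No nonzero linear functional of $\eta$ can therefore vanish identically, and its zero set is null.

(b) Put $\rho_k=\theta+\|z_k\|$ and $\hat z_k=z_k-\gamma_k/2$. While $\rho_k$ is small, the step preserves positivity and $R_k=\mathcal R_{t_k}(z_k,z_k)+O(\rho_k^3)$. Also $\gamma_k=-\log(1-\theta g(t_k))$ has first differences $O(\theta^2)$ and second differences $O(\theta^3)$. By (2.3),
$$
z_{k+1}+z_k=\theta g(t_k)+O(\rho_k^2),\qquad z_{k+1}-z_k=-2\hat z_k+O(\rho_k^2).
$$
Since $R_{k+1}-R_k=\mathcal R_{t_k}(z_{k+1}+z_k,z_{k+1}-z_k)+O(\rho_k^3)$, we obtain
$$
\hat z_{k+1}=-\hat z_k+O(\rho_k^2),\qquad \hat z_{k+2}=\hat z_k-2\theta G(t_k)\hat z_k+O(\rho_k^3). \tag{3.4}
$$

While $\rho_k\le\theta^{4/5}$, the quantity $\theta+|\hat z_k|_*$ grows in two steps by a factor at most $1+\theta/50+C\theta t_k$. We have $\sum_k\theta t_k=1$ and $t_k\le e^{-\theta k}$. Induction therefore gives
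$$
\rho_k\le C\theta t_k^{-1/100}=O(\theta^{9/10})\qquad(k\le k_1).
$$

Fix $\bar t>0$. For even $k$ with $t_k\ge\bar t$, (3.4) is a consistent Euler scheme for (3.2) in the variable $-\log t$. Hence $\hat z_k/\theta=Y(t_k)+o(1)$ there. Over the remaining even indices up to $k_1$, the total change of $\hat z_{k,I}/\theta$ is at most
$$
C\sum_k\big(\theta t_k^{99/100}+\theta^{17/10}\big)\le C\bar t^{\,99/100}+o(1).
$$
Let $\bar t\to0$ and use $\gamma_{k,I}=O(\theta t_k)$. This proves (3.3) for even $k$. The first relation in (3.4) gives it for odd $k$. $\square$

### 3.1. Feasibility Analysis of Full-Newton Steps

The oscillation (3.3) forces the coordinates of weight zero at resonance. The strength of the forcing is the vector $\zeta\in\mathbb R^J$ given by
$$
\zeta_B=(P_0\eta)_B,\qquad \zeta_N=(Q_0\eta)_N.
$$
Let $k^*$ be the first index at which the iterate is not positive or $\delta(v_k)>\exp(\theta^{-1/3})$.

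**Theorem 3.3.** *Let (1.2) be nondegenerate and $\zeta\ne0$. Then, as $\theta\to0$,*
$$
k^*=(K+o(1))\,\theta^{-3/2},\qquad K=\frac{\pi}{4\sqrt2\,\|\zeta\|_\infty}.
$$
*For each fixed $\kappa<K$ we have $\delta(v_k)=O(\sqrt\theta)$ for $k\le\kappa\theta^{-3/2}$. Moreover, $\min_{k<k^*}\|x^ks^k-w\|=\Theta(\theta)$.*

*For a nondegenerate problem with $c=0$ and $N\ne\emptyset$, the condition $\zeta\ne0$ holds for almost every starting point. This covers almost every market (1.1) with $n_c,n_p\ge2$.*

*Proof.* If $c=0$, then $(\Delta x,\Delta s)=(0,s)$ shows that $Q(\omega)1=1$. By (3.1), $(Q_01_I)_j=1$ for $j\in N$. Thus $\zeta_j$ is a nonzero linear functional of $\eta$, and the last two assertions follow from Lemmas 3.1 and 3.2.

In Steps 1–3 we consider only $k_1\le k\le2K\theta^{-3/2}$. Call $k$ *tame* if the iterate is positive and $t_k\exp\|z_k\|_\infty\le\theta^8$. Define $r_k\in\mathbb R^J$ by $r_{k,B}=p_{k,B}$ and $r_{k,N}=q_{k,N}$.

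*Step 1: the forcing persists.* Suppose $k$ is tame and $z_{k,I}=O(\theta)$. Then $\omega=x^ks^k$ satisfies
$$
\omega=(w_Ie^{z_{k,I}},0)+O(\theta^8),\qquad \omega_j(e^{-2z_{k,j}}-1)=O(\theta^8)\quad(j\in J).
$$
By (3.1), up to $O(\theta^8)$, the vectors $p_{k,I\cup B}$ and $q_{k,I\cup N}$ are analytic functions of $z_{k,I}$ alone. Their linear parts are the corresponding entries of $-2P_0z_{k,I}$ and $-2Q_0z_{k,I}$. Hence
$$
z_{k+1,I}=-z_{k,I}+\mathcal R_0(z_{k,I},z_{k,I})_I+O(\theta^3).
$$
The quadratic terms cancel over two steps, so $z_{k+2,I}-z_{k,I}=O(\theta^3)$. The accumulated drift is $O(\theta^{3/2})$. By induction, as long as all indices are tame, (3.3) remains valid and
$$
r_k=-2(-1)^k\theta(\zeta+o(1)),\qquad r_{k+1}=-r_k+O(\theta^2). \tag{3.5}
$$

*Step 2: a Riccati equation.* Fix $j\in J$. Write $z,z',z''$ for three consecutive values of $z_{k,j}$, and $r,r'$ for the corresponding first two values of $r_{k,j}$. Since $\{p_j,q_j\}=\{r,e^{-2z}-1-r\}$, (2.3) reads exactly
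$$
z'=-z-\log(1-\theta)+f(r,z),\qquad f(r,z)=\log\big((1+r)(1-re^{2z})\big). \tag{3.6}
$$
While $z_{k,J}=O(\sqrt\theta)$, the next index is tame. In that range,
$$
f(r,z)=-2rz-2rz^2-r^2+O(\theta^{5/2}),\qquad z'=-z+\theta+O(\theta^{3/2}).
$$
Using (3.5), we get
$$
z''-z=f(r',z')-f(r,z)=2r(\theta+2z^2)+O(\theta^{5/2}).
$$
For even $k$, the numbers $z_{k,j}/\sqrt\theta$ thus follow a consistent Euler scheme, in the time $\kappa=k\theta^{3/2}$, for
$$
\frac{dZ}{d\kappa}=-2\zeta_j(1+2Z^2).
$$
At $k=k_1$, both the time and the value are $o(1)$. Hence, uniformly for $\kappa$ in compact subsets of $[0,K)$,
$$
(-1)^kz_{k,j}=-\sqrt{\theta/2}\,\big(\tan(2\sqrt2\,\zeta_j\kappa)+o(1)\big). \tag{3.7}
$$
This proves the bound on $\delta(v_k)$ and shows that $k^*\ge(K-o(1))\theta^{-3/2}$.

*Step 3: the growth does not saturate.* Every $k<k^*$ in our range is tame. For $k\le K\theta^{-3/2}/2$ this follows from Step 2. For later $k$ it follows from
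$$
t_k\le\exp(-K\theta^{-1/2}/2),\qquad \|z_k\|_\infty\le2\log(1+\delta(v_k))\le3\theta^{-1/3}.
$$

Choose $j$ with $|\zeta_j|=\alpha:=\|\zeta\|_\infty$, and fix a large $\Lambda$. By (3.5) and (3.7), at some index $k'<K\theta^{-3/2}$ we have $r>0$ and $z\ge\Lambda\sqrt\theta$. At all indices of this parity, $\alpha\theta\le r\le3\alpha\theta$.

Consider such an index with $z\ge\Lambda\sqrt\theta$ and $k+2<k^*$. Positivity gives $re^{2z}<1$, so (3.6) yields $e^{-2z}-2r\le e^{2z'}\le2$. Therefore
$$
\begin{aligned}
z''-z&=\log\frac{1+r'}{1+r}+\log(1-r'e^{2z'})-\log(1-re^{2z})\\
&\ge r(-2+e^{-2z}+e^{2z})-C\theta^2\\
&\ge4\alpha\theta z^2-C\theta^2\ \ge\ 2\alpha\theta z^2.
\end{aligned}
$$
The last inequality holds for large $\Lambda$, because $C$ does not depend on $\Lambda$. Since $2\alpha\theta z\le1$, the positive number $1/z$ falls by at least $\alpha\theta$ every two steps. It follows that
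$$
k^*\le k'+\frac{2}{\alpha\Lambda}\theta^{-3/2}+O(1).
$$
As $\Lambda$ is arbitrary, the formula for $k^*$ follows.

*Step 4: the best accuracy.* Fix a small $\varepsilon_1>0$. If $t_k\ge\varepsilon_1\theta$, then $x_j^ks_j^k\ge\varepsilon_1\theta\omega_j^0/2$ for $j\in J$. If $t_k<\varepsilon_1\theta$ and $k<k^*$, then
$$
(x^ks^k-w)_I=(-1)^k\theta w_I(\eta+o(1))+O(\varepsilon_1\theta),
$$
and $\eta\ne0$. In both cases the residual is $\Omega(\theta)$. At the first index with $t_k\le\theta$ it is $O(\theta)$. $\square$

### 3.2. Convergence Analysis

In this subsection $w>0$. By (2.2), a full step with target $\tilde w$ takes $(x,s)\in\mathcal F^0$ to $(x',s')\in\mathcal F^0$ if and only if
$$
\tilde w^2=xs\,(x's'-d),\qquad d=(x'-x)(s'-s). \tag{3.8}
$$
We first describe all two-cycles.

**Lemma 3.4.** *The step with target $w$ exchanges two points of $\mathcal F^0$ if and only if $d=0$ and $xsx's'=w^2$. Every $x>0$ with $Ax=b$ and $x\ne x^*$ is the primal part of a point of period two.*

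*Proof.* Sufficiency follows from (3.8). Conversely, subtracting the two instances of (3.8) gives $d(x's'-xs)=0$. If $d_i\ne0$, then $x_is_i=x_i's_i'$, which forces $d_i<0$. Since $\sum_id_i=0$, we get $d=0$.

Given $x$, maximize $2\sum_iw_i\sqrt{x_i'/x_i}-(s^0)^Tx'$ subject to $Ax'=b$ and $x'\ge0$. A maximizer exists because $s^0>0$. It is positive because the square root has infinite slope at zero. Stationarity says that $s=w/\sqrt{xx'}$ lies in $s^0+\operatorname{range}A^T$. Thus $(x,s)$ and $(x',s)$ are exchanged, and $x'=x$ would give $x=x^*$. $\square$

So in each coordinate of a cycle at most one of the two variables moves. We now determine which one the algorithm selects.

Assume that $\eta$ has no zero entry. The Goldman–Tucker theorem, in the form proved in [15], states that any subspace and its orthogonal complement contain nonnegative vectors whose sum is positive. After changing signs of coordinates, it gives $\bar x\in\ker A$ and $\bar s\in\operatorname{range}A^T$ with
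$$
\eta\bar x\ge0,\qquad \eta\bar s\ge0,\qquad \eta(\bar x+\bar s)>0.
$$
By orthogonality, $\mathcal X=\operatorname{supp}\bar x$ and $\mathcal S=\operatorname{supp}\bar s$ partition the indices. The partition depends only on $A$ and the signs of $\eta$.

For the rest of this subsection we use the inner product $\langle h,h'\rangle=\sum_iw_ih_ih_i'$ and its norm. For $u\in\mathbb R^n$ write $a=P_0u$ and $b=Q_0u$; the right-hand side of $Ax=b$ plays no further role here. Put $Du=1_{\mathcal X}b+1_{\mathcal S}a$. Since $\langle a,b\rangle=0$,
$$
ab=(Du)(u-Du),\qquad \langle u,Du\rangle=\|Du\|^2. \tag{3.9}
$$

**Lemma 3.5.** *The solution of*
$$
\dot u=-u\,a\,b,\qquad u(0)=\eta, \tag{3.10}
$$
*stays in a compact subset of the open orthant containing $\eta$, and $Du\to0$.*

*Proof.* Each $\dot u_i$ is a multiple of $u_i$, so signs are preserved. Put $\ell=\bar x/x^*$ and $\ell'=\bar s/s^*$. Then
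$$
H(u)=\sum_iw_i\frac{\ell_i+\ell_i'}{u_i}
$$
is a sum of positive terms. We have $ab/u=b-b^2/u=a-a^2/u$ and $\langle\ell,b\rangle=\langle\ell',a\rangle=0$. Therefore
$$
\dot H=-\sum_{i\in\mathcal X}w_i\frac{\ell_i}{u_i}b_i^2-\sum_{i\in\mathcal S}w_i\frac{\ell_i'}{u_i}a_i^2\le0.
$$
This bounds every $|u_i|$ away from zero. The function $\sum_iw_i\log|u_i|$ has derivative $-\langle a,b\rangle=0$, so every $|u_i|$ is also bounded above. The formula for $\dot H$ now shows that $\|Du\|^2$ is integrable. It is Lipschitz in time, so it tends to zero. $\square$

**Theorem 3.6.** *Let $w>0$, and suppose that $\eta$ has no zero entry, as holds for almost every starting point. For all sufficiently small $\theta$, every iterate is positive. The even and odd iterates converge to the two points $(x,s)$ and $(x',s')$ of a two-cycle, and*
$$
\{i:x_i\ne x_i'\}=\mathcal X,\qquad \{i:s_i\ne s_i'\}=\mathcal S.
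$$
*The solution of (3.10) has a limit $u_\infty$ with $\eta u_\infty>0$, and*
$$
xs=w\big(1+\theta u_\infty+o(\theta)\big),\qquad x's'=w\big(1-\theta u_\infty+o(\theta)\big).
$$

*Proof.* For $k\ge k_1$ define
$$
a_k=(-1)^{k+1}\frac{x^{k+1}-x^k}{2\theta x^*},\qquad b_k=(-1)^{k+1}\frac{s^{k+1}-s^k}{2\theta s^*},\qquad u_k=a_k+b_k.
$$
Then $a_k=P_0u_k$ and $b_k=Q_0u_k$ exactly. If $z_k=O(\theta)$, then $u_k=(-1)^kz_k/\theta+O(\theta)$. In particular, $u_{k_1}=\eta+o(1)$.

Let $\mathcal C$ be a compact neighbourhood, within the open orthant, of the closure of the trajectory of (3.10). The last relation between $u_k$ and $z_k$, together with (2.3), shows inductively that $z_k=O(\theta)$ as long as $u_k\in\mathcal C$. The iterates are then positive and within $O(\theta)$ of $(x^*,s^*)$.

Put $\bar p=(x^{k+1}-x^k)/x^{k+1}$ and $\bar q=(s^{k+1}-s^k)/s^{k+1}$. Dividing (3.8) by $(x^{k+1}s^{k+1})^2$ gives the exact identity
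$$
1+p_{k+1}+q_{k+1}=e^{-2\gamma_k}(1-\bar p)(1-\bar q)(1-\bar p\bar q).
$$
Since $\gamma_k=O(\theta t_k)$,
$$
(p_{k+1}+\bar p)+(q_{k+1}+\bar q)=\bar p\bar q(\bar p+\bar q)-\bar p^2\bar q^2+O(\theta t_k).
$$
The left side equals
$$
2(-1)^k\theta\Big[\frac{x^*}{x^{k+1}}(a_{k+1}-a_k)+\frac{s^*}{s^{k+1}}(b_{k+1}-b_k)\Big].
$$
The bracket is the image of $u_{k+1}-u_k$ under a linear map within $O(\theta)$ of the identity. Hence
$$
u_{k+1}=u_k-4\theta^2u_ka_kb_k+O(\theta^3\|a_kb_k\|+t_k). \tag{3.11}
$$
This is a consistent Euler scheme for (3.10). For fixed $\tau$ and $k_2=k_1+\lceil\tau/(4\theta^2)\rceil$, we get $u_{k_2}=u(\tau)+o(1)$.

It remains to control all $k\ge k_2$. Put $\varphi_k=Du_k$. By (3.9) and (3.11),
$$
u_{k+1}=u_k-4\theta^2u_k^2\varphi_k+O(\theta^2\|\varphi_k\|^2+\theta^3\|\varphi_k\|+t_k). \tag{3.12}
$$
Polarizing the second identity in (3.9) shows that $\ker D\perp\operatorname{range}D$. Thus, for $u\in\mathcal C$ and $\varphi\in\operatorname{range}D$, the equation $D(u^2\varphi)=0$ implies $\langle u^2\varphi,\varphi\rangle=0$, and so $\varphi=0$. By compactness, $\|D(u^2\varphi)\|\ge\varepsilon_2\|\varphi\|$ for some $\varepsilon_2>0$.

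Let $V_k=\|u_k\varphi_k\|^2$. By (3.9) and (3.12), for small $\theta$ and $\|\varphi_k\|$,
$$
\begin{aligned}
V_{k+1}&\le V_k-8\theta^2\|D(u_k^2\varphi_k)\|^2+C\big(\theta^2\|\varphi_k\|^3+\theta^3\|\varphi_k\|^2+t_k\big)\\
&\le(1-\varepsilon_3\theta^2)V_k+Ct_k,
\end{aligned}
$$
where $\varepsilon_3>0$. Since $t_k\le\theta^{10}(1-\theta)^{k-k_2}$, it follows that
$$
V_k\le(1-\varepsilon_3\theta^2)^{k-k_2}(V_{k_2}+C\theta^9),\qquad \sum_{k\ge k_2}\|u_{k+1}-u_k\|\le C(\|\varphi_{k_2}\|+\theta^4). \tag{3.13}
$$
These bounds hold until $u_k$ leaves $\mathcal C$ or $\varphi_k$ ceases to be small, and their constants do not depend on $\tau$. By Lemma 3.5 we can take $\tau$ so large that (3.13) excludes both events.

Thus $u_k$ converges to some $u^\theta\in\mathcal C$ with $Du^\theta=0$. Since $x^{k+2}-x^k=2(-1)^k\theta x^*(a_{k+1}-a_k)$, and similarly for $s$, the even and odd iterates converge. By continuity their limits form a cycle. Because $Du^\theta=0$ and $u^\theta$ has no zero entry, the supports of $P_0u^\theta$ and $Q_0u^\theta$ are exactly $\mathcal X$ and $\mathcal S$.

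Finally, (3.13) gives $\limsup_{\theta\to0}\|u^\theta-u(\tau)\|\le C\|Du(\tau)\|$ for all large $\tau$. Hence $u(\tau)$ is Cauchy as $\tau\to\infty$, and $u^\theta$ tends to its limit $u_\infty\in\mathcal C$. This gives the last two formulas. $\square$

In particular, the invariance of the neighbourhood $\delta\le2t/3$ asserted in [6, Theorem 3.8] fails. The one-step bound in [6, Lemma 3.6] equals $\delta+O(\delta^2)$ and provides no contraction.

### 3.3. Complexity Analysis

Both failures originate in the abrupt start of the geometric schedule, which supplies the initial value in (3.2). We now use a schedule that excites only an exponentially small oscillation. Nondegeneracy is no longer assumed.

Let $\omega^0\ge w$, $\mu=\min\omega^0$ and $\nu=\sum_i\omega_i^0/\mu$. On $\mathbb C^n$ define
$$
\|h\|_t^2=\frac1{t\mu}\sum_iw_i(t)|h_i|^2,\qquad 0<t\le1.
$$
Since $w(t)\ge t\mu$, this norm dominates $\|\cdot\|_\infty$, and so $\|hh'\|_t\le\|h\|_t\|h'\|_t$. The projections $P_t$ and $Q_t$ have norm at most one. Directly from (2.1),
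$$
0\le g(t)\le1,\qquad \|g(t)\|_t\le\sqrt\nu,\qquad \|h\|_{t'}\le\sqrt{t/t'}\,\|h\|_t\quad(t'\le t). \tag{3.14}
$$

**Lemma 3.7.** *Fix $t$. Let $R(z,\xi)$ be the remainder in (2.3) at the point with product $w(t)e^{\xi+z}$ and target $w(t)e^\xi$. There are absolute constants $\delta_0,C>0$ such that, for $\|z\|_t,\|\xi\|_t\le\delta_0$, the step preserves positivity. On the corresponding complex balls, $R$ extends holomorphically, $R(0,\xi)=0$, and*
$$
\|R(z,\xi)-R(z',\xi)\|_t\le C\max(\|z\|_t,\|z'\|_t)\,\|z-z'\|_t.
$$

*Proof.* Let $(x,s)\in\mathcal F^0$ have product $w(t)$. If $\|e^{\xi+z}-1\|_t\le1/8$, then
$$
h\mapsto e^{\xi+z}-1-(P_th)(Q_th)
$$
is a contraction of the ball $\|h\|_t\le1/4$. Its fixed point $h$ is holomorphic in $(z,\xi)$. For real data, $(x(1+P_th),s(1+Q_th))$ is the point of $\mathcal F^0$ with the required product.

The step at this point has the form
$$
p=\frac{P_th'}{1+P_th},\qquad q=\frac{Q_th'}{1+Q_th},\qquad p+q=e^{-2z}-1.
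$$
The map $h'\mapsto p+q$ differs from the identity by at most $2/3$ in norm. So $p$ and $q$ are holomorphic and $O(\|z\|_t)$. This gives positivity and $\|R\|_t=O(\|z\|_t^2)$. Cauchy's estimate on a smaller ball completes the proof. $\square$

**Theorem 3.8.** *There is an absolute constant $C_0$ with the following property. Let $w\ge0$, let $(x^0,s^0)\in\mathcal F^0$ satisfy $\omega^0\ge w$, and let $0<\varepsilon\le\|\omega^0\|$. Put*
$$
T=\log\nu+2\log\frac{2\|\omega^0\|}{\varepsilon},\qquad M=\lceil C_0\sqrt\nu\,T\rceil,\qquad \theta=\frac1{C_0\sqrt\nu\,M},
$$
*and run Algorithm 1 with $t_k=t(k\theta)$, where*
$$
t(\sigma)=\exp\Big(-\int_0^\sigma\exp(-Me^{-\tau})\,d\tau\Big).
$$
*Then the iterates are positive up to the index*
$$
\bar k=\Big\lceil\frac{T+\log M+1}{\theta}\Big\rceil=O(\nu T^2),
$$
*and $\|x^{\bar k}s^{\bar k}-w\|\le\varepsilon$.*

*Proof.* Constants denoted by $C$ do not depend on $C_0$. Put $\gamma(\sigma)=\log\big(w(t(\sigma))/w(t(\sigma+\theta))\big)$, and let $R(z;\sigma)$ be the remainder in (2.3) for the target $w(t(\sigma))$. We construct an approximate solution of (2.3) that does not oscillate. Start from $Z_0=0$ and define
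$$
E_j(\sigma)=Z_j(\sigma+\theta)+Z_j(\sigma)-\gamma(\sigma)-R(Z_j(\sigma);\sigma),\qquad Z_{j+1}=Z_j-\tfrac12E_j.
$$
Then
$$
E_{j+1}(\sigma)=\tfrac12\big(E_j(\sigma)-E_j(\sigma+\theta)\big)+R(Z_j(\sigma);\sigma)-R(Z_{j+1}(\sigma);\sigma). \tag{3.15}
$$

*Step 1: complex estimates.* Fix a real $\sigma_0\ge0$, put $\bar t=t(\sigma_0)$, and use the norm $\|\cdot\|_{\bar t}$. On the disc $|\sigma-\sigma_0|\le1/4$ we have $|(\log t)'|\le1$, and hence $|t(\sigma)/\bar t-1|\le1/3$. The function
$$
\xi(\sigma)=\log\frac{w(t(\sigma))}{w(\bar t)}=\log\big(1+(t(\sigma)/\bar t-1)g(\bar t)\big)
$$
is holomorphic there. By (3.14), $\|\xi'\|_{\bar t}\le2\sqrt\nu\,|(\log t)'|$.

For $0\le j\le M$, let $\mathbb D_j$ be the closed disc of radius $3(M-j)\theta$ about $\sigma_0$. Since $(3M+1)\theta\le4/(C_0\sqrt\nu)$, on $\mathbb D_0$ we have
$$
\|\xi\|_{\bar t}\le8/C_0,\qquad \|\gamma\|_{\bar t}\le\Gamma:=2\sqrt\nu\,\theta.
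$$
For large $C_0$, Lemma 3.7 extends $R(z;\sigma)$ holomorphically to $\sigma\in\mathbb D_0$. If $\sigma_0=0$, then $\operatorname{Re}e^{-\sigma}\ge1/2$ for $|\sigma|\le1/4$, so we may take $\Gamma=2\sqrt\nu\,\theta e^{-M/2}$ instead.

*Step 2: the defect halves.* We claim that on $\mathbb D_j$,
$$
\|E_j\|_{\bar t}\le2^{-j}\Gamma,\qquad \|Z_j\|_{\bar t}\le(1-2^{-j})\Gamma.
$$
This holds for $j=0$, since $E_0=-\gamma$. Assume it for $j$. The bound on $Z_{j+1}$ then holds on all of $\mathbb D_j$.

For $\sigma\in\mathbb D_{j+1}$, the segment $[\sigma,\sigma+\theta]$ has distance at least $2\theta$ from the boundary of $\mathbb D_j$. By Cauchy's estimate, the first term of (3.15) has norm at most $2^{-j}\Gamma/4$. By Lemma 3.7, the remaining difference has norm at most $C\Gamma\,2^{-j}\Gamma$. For large $C_0$ we have $C\Gamma\le1/4$, and the claim follows.

On the real axis the construction does not depend on $\sigma_0$. Thus $Z=Z_M$ satisfies, for every $\sigma\ge0$,
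$$
\|Z(\sigma)\|_{t(\sigma)}\le2\sqrt\nu\,\theta,\qquad \|E_M(\sigma)\|_{t(\sigma)}\le e^{-M/2},\qquad \|Z(0)\|_{t(0)}\le e^{-M/2}.
$$

*Step 3: the iterates follow $Z$.* Put $d_k=\|z_k-Z(k\theta)\|_{t_k}$, so that $d_0\le e^{-M/2}$. While $d_k\le\theta$, the next iterate is positive. By (2.3), Lemma 3.7 and (3.14),
$$
d_{k+1}\le e^{\theta/2}\big((1+C\sqrt\nu\,\theta)d_k+e^{-M/2}\big).
$$
Hence $d_k\le(k+1)\exp(C\sqrt\nu\,\theta k-M/2)$. Since $T\ge\max(1,\log\nu)$, both $\theta\bar k$ and $\log((\bar k+1)/\theta)$ are at most $C(T+\log C_0)$. For $k\le\bar k$ we obtain
$$
d_k\le\theta\exp\Big(C\sqrt\nu\,(T+\log C_0)-\tfrac12C_0\sqrt\nu\,T\Big)<\theta
$$
if $C_0$ is large. This closes the induction and gives $\|z_k\|_{t_k}\le3\sqrt\nu\,\theta\le1/2$.

*Step 4: accuracy.* The inequality $\exp(-Me^{-\tau})\ge1-Me^{-\tau}$, integrated from $\log M$, gives $-\log t(\sigma)\ge\sigma-\log M-1$. Thus $t:=t_{\bar k}\le e^{-T}$, and
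$$
\|x^{\bar k}s^{\bar k}-w\|\le t\|\omega^0\|+2\|w(t)z_{\bar k}\|\le\big(t+2\sqrt t\,\|z_{\bar k}\|_t\big)\|\omega^0\|\le2\sqrt t\,\|\omega^0\|\le\varepsilon.\qquad\square
$$

**Corollary 3.9.** *For every market (1.1) and every $0<\varepsilon\le\bar w:=\max w$, there is an explicit starting point from which this schedule gives $\|xs-w\|\le\varepsilon$ in $O(n\log^2(n\bar w/\varepsilon))$ full steps.*

*Proof.* We use essentially the starting point of [16]:
$$
x_{ij}=1/n_c,\qquad U_i=\sum_ju_{ij}/n_c,\qquad \beta_i=\bar w/U_i,\qquad \lambda_j=2n_c\bar w.
$$
Since $0\le u_{ij}\beta_i\le n_c\bar w$, all entries of $\omega^0$ lie in $[\bar w,2\bar w]$. Hence $\omega^0\ge w$ and $\nu\le2n$. $\square$

**Remark 3.10.** With $C_0$ depending on the kernel, Theorem 3.8 holds for every kernel $\psi$ that is analytic at $1$ with $\psi'(1)=0$ and $\psi''(1)=4$. Indeed, then $p+q=-\psi'(v)/v=-2z+O(z^2)$. So (2.3) and Lemma 3.7 hold with $R=2z+\log(1+p)+\log(1+q)$, and the proof uses nothing else about the kernel. An example is the exponential kernel $\frac12(t^2-1)+e^{1/t-1}-1$ of [2].

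## 4. Examples

The quantities above can be computed exactly in the following two cases.

**Problem 1.** Let $c=0$ and $w=x^0s^0/2$, as in Problem 3 of [6]. Since $Q(\omega)1=1$, the primal iterate never moves, $R_k=0$, and all entries of $z_k$ are equal. By (2.3),
$$
(-1)^kz_k=-\sum_{j<k}(-1)^j\gamma_j,\qquad \gamma_j=-\log\Big(1-\frac{\theta t_j}{1+t_j}\Big).
$$
The $\gamma_j$ decrease strictly to zero, so the alternating series has a positive sum. The iterates therefore approach a nontrivial two-cycle for every $\theta\in(0,1)$. Here all entries of $\eta$ equal $-1/4$, and $\mathcal X=\emptyset$.

**Problem 2.** Take a nondegenerate market with $N\ne\emptyset$, and let $x^0s^0\to2w$ through positive vectors. Since $c=0$, the map $P$ is invariant under positive scaling of $\omega$. It therefore extends analytically along the segment $[w,2w]$, and the proof of Lemma 3.2(a) shows that $\eta$ is continuous at $2w$.

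At $\omega^0=2w$ we have $P_t=P_0$ and $P_01_I=-1_N$. Equation (3.2) then gives $Y_I\equiv-1/4$, so $\zeta_B=0$ and $\zeta_N=-1/4$. Hence $K\to\pi/\sqrt2$, whatever the utilities, budgets and size of the market.

## 5. Conclusion

For nondegenerate problems, generic starting points and small constant $\theta$, the reflecting step leaves an oscillation of order $\theta$. If all weights are positive, this oscillation settles on a two-cycle selected by a Goldman–Tucker partition. In a generic linear market with at least two buyers and two goods, it drives the coordinates of weight zero to breakdown after $(K+o(1))\theta^{-3/2}$ iterations. We have not determined for which $\theta$ the breakdown is an actual loss of positivity rather than an exponentially large proximity.

When $x^0s^0\ge w$, changing only the schedule gives an iteration bound that does not involve $\min w$, and this bound is polynomial for every linear Fisher market. It is larger than the bound known for the classical direction [16]. To our knowledge, it is the first polynomial bound for a path-following method in which every step reflects the error to first order.

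## References

[1] C. Baesens, *Slow sweep through a period-doubling cascade: delayed bifurcations and renormalisation*, Physica D **53** (1991), 319–375.

[2] Y. Q. Bai, M. El Ghami and C. Roos, *A comparative study of kernel functions for primal-dual interior-point algorithms in linear optimization*, SIAM J. Optim. **15** (2004), 101–128.

[3] H. Bruin, R. Fokkink, G. Gu and C. Roos, *On the chaotic behavior of the primal-dual affine-scaling algorithm for linear optimization*, arXiv:1409.6108.

[4] E. Eisenberg and D. Gale, *Consensus of subjective probabilities: The pari-mutuel method*, Ann. Math. Stat. **30** (1959), 165–168.

[5] A. Fruchard, *Canards et râteaux*, Ann. Inst. Fourier **42** (1992), 825–855.

[6] Y. Fu, X. Chi, J. Guo and H. Wen, *Improved full-Newton step interior-point algorithm for the general Fisher market equilibrium problem*, Appl. Anal. Optim. **8** (2024), 203–219.

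[7] T. Illés, P. R. Rigó and R. Török, *Unified approach of interior-point algorithms for $P_*(\kappa)$-LCPs using a new class of algebraically equivalent transformations*, J. Optim. Theory Appl. **202** (2024), 27–49.

[8] J. Lee and S. Yun, *Unified infeasible interior-point methods for $P_*(\kappa)$-linear complementarity problems via algebraically equivalent transformations*, arXiv:2612.43763.

[9] E. Litman, *The origin of edge of stability*, arXiv:2604.20446.

[10] Z. Liu and Y. Chen, *A full-Newton step infeasible interior-point algorithm for linear programming based on a self-regular proximity*, J. Appl. Math. Inform. **29** (2011).

[11] A. I. Neishtadt, *The separation of motions in systems with rapidly rotating phase*, J. Appl. Math. Mech. **48** (1984), 133–139.

[12] J. Peng, C. Roos and T. Terlaky, *Self-Regularity: A New Paradigm for Primal-Dual Interior-Point Algorithms*, Princeton University Press, Princeton, 2002.

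[13] F. A. Potra, *Weighted complementarity problems: a new paradigm for computing equilibria*, SIAM J. Optim. **22** (2012), 1634–1654.

[14] C. Roos, T. Terlaky and J.-Ph. Vial, *Theory and Algorithms for Linear Optimization: An Interior Point Approach*, Wiley, Chichester, 1997.

[15] A. W. Tucker, *Dual systems of homogeneous linear relations*, in: Linear Inequalities and Related Systems, Princeton University Press, Princeton, 1956, 3–18.

[16] Y. Ye, *A path to the Arrow–Debreu competitive market equilibrium*, Math. Program. **111** (2008), 315–348.
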